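# Expected vs Realized Fairness: How Many Thresholds Does the Pareto Frontier Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilms and Heitz showed that one threshold per group attains the Pareto frontier between decision-maker utility and fairness, when fairness is a function of the groups' *expected* utilities. An audit, however, sees the utilities that a finite cohort *actually receives*. We determine how many thresholds are needed when fairness is scored on these realized utilities.

For the exact frontier there is a dichotomy. If the true outcome never moves a subject's utility in opposite directions under the two decisions, two thresholds per group suffice for every convex fairness score. Otherwise no fixed number suffices. For an approximate frontier, the number of thresholds never needs to grow with the cohort. To come within $\varepsilon$ in fairness at no loss of utility, $\Theta(\varepsilon^{-1/3})$ thresholds are necessary and sufficient in the worst case over bounded scores of the realized confusion matrices. For Lipschitz scores of average utilities the answer is $\Theta(\varepsilon^{-2/7})$, and the lower bound already holds for the absolute accuracy gap between two groups.

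## 1 Introduction

A decision maker (DM) who grants loans or assigns treatments must weigh their own utility against fairness toward the decision subjects (DS). Wilms and Heitz [1] characterized the best trade-offs for general DS utility matrices and principles of justice. Within each group, one accepts either everybody above some success probability or everybody below it.

Their fairness score compares expected utilities. Yet decisions are taken on a finite cohort, such as one year's applicants, and are often judged by what happened to that cohort. A rule that equalizes expectations can make a realized gap certain, as Section 4 shows. This leads to the question of this paper: *if the same fairness score is applied to realized utilities, how many thresholds does the Pareto frontier need?*

### Contributions

- We determine exactly which DS utility matrices and conditioning variables allow a bounded number of thresholds for all convex scores. Whenever some bounded number suffices, two do (Theorem 3.3).
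- We show that every policy can be replaced by one with $m$ thresholds per group and the same expected DM utility, while the law of each group's realized confusion matrix changes by $O(m^{-3})$ in total variation. Lipschitz scores of average utilities change by $O(m^{-7/2})$. These bounds hold for all cohort sizes and all success probabilities (Theorem 3.4).
- We prove that both exponents are optimal (Theorem 5.1).

## 2 Related research

### 2.1 Threshold rules for expected fairness

The theorem of [1] extends optimality results for specific parity constraints [2, 3, 4], using the utility-based fairness scores of [5]. Recent work treats stochastic policies [6] and sufficiency with finitely many scores [7]. All of these evaluate fairness on population quantities. Rules with several thresholds appear in Penn and Patty [8], where they arise from strategic behavior. Our subjects are not strategic.

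### 2.2 Evaluating realized outcomes

The distinction between ex ante and ex post evaluation is classical in welfare economics [9, 10]. In classification, the ex post objective is called expected test utility. Dembczyński et al. [11] bound its distance from the population objective for large test sets.

The closest structural result is due to Natarajan et al. [12], extending Lewis [13]. One threshold is optimal if the metric increases with the number of true positives when the margins of the confusion matrix are fixed. A gap between groups generally lacks this monotonicity. We know of no earlier result that bounds the number of thresholds for arbitrary metrics.

### 2.3 Sums of independent Bernoulli variables

Extremal problems for such sums go back to Hoeffding [14]. If an objective depends only on the number of successes among $k$ selected individuals, some optimal selection consists of a prefix and a suffix of the ranking. This is known from the solution of a programming contest problem [15], and it is essentially our result in the cases where the score need not be convex. Our dichotomy also accounts for the outcomes of rejected individuals.

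Our proofs borrow moment matching [16], signed-measure expansions [17], rounding at polytope vertices [18], and the Fourier formula behind energy distance [19]. The added difficulty is that each individual must be wholly accepted or rejected. Moments therefore cannot in general be matched exactly, and this is what produces the exponent 3.

## 3 Determining the realized Pareto frontier

We first fix the model (Sections 3.1 and 3.2). We then state the structure theorems (Section 3.3) and use them to construct the frontier (Section 3.4).

### 3.1 Problem statement and notation

A cohort is partitioned into finitely many groups $a\in A$. Within a group of size $n$, we order the individuals by their known success probabilities $p_1\le\dots\le p_n$, breaking ties once and for all. The outcomes $Y_i\sim\mathrm{Bernoulli}(p_i)$ are independent across the cohort and unknown when the decisions are taken.

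Decision $b\in\{0,1\}$ and outcome $y$ give utility $u_{by}$ to the DM and $v_{by}$ to the DS. We call
$$s_1=v_{11}-v_{10},\qquad s_0=v_{01}-v_{00}$$
the *stakes* under acceptance and rejection. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Decision policies and utilities

A *rule* for a group is a vector $d\in\{0,1\}^n$. Its *thresholds* are the indices $i$ with $d_i\ne d_{i+1}$. The lower-bound and upper-bound rules of [1] are those with at most one threshold.

A *policy* draws a rule for every group at random, independently of the outcomes. It is an *$m$-threshold policy* if these rules always have at most $m$ thresholds.

The realized confusion matrix of a group is determined by
$$k=\sum_i d_i,\qquad N_1=\sum_i d_iY_i,\qquad N_0=\sum_i(1-d_i)Y_i .$$
The total DM utility $U$ is affine in these counts.

The realized DS utility $V_a$ is the average of $v_{d_iY_i}$ over a subset of group $a$. Following [1, 5], this subset is the whole group ($J=\emptyset$), the members with $d_i=j$ ($J=D$), or the members with $Y_i=j$ ($J=Y$). An empty average is given any fixed value. For $J=\emptyset$,
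$$nV_a=nv_{00}+(v_{10}-v_{00})k+s_1N_1+s_0N_0. \tag{1}$$

For a function $\varphi$ of the group utilities, the *realized fairness score* is
$$FS=E\big[\varphi(V_a:a\in A)\big],$$
and it is to be minimized. In [1] the expectation stands inside $\varphi$. Convex choices of $\varphi$ include the egalitarian gap $|V_0-V_1|$, the Rawlsian score $-\min_aV_a$, and the sufficientarian shortfall $\sum_a(\tau-V_a)_+$.

### 3.3 Pareto-optimal decision rules

We begin with a single group. A random rule $d'$ is a *substitute* for $d$ if it always accepts as many individuals as $d$ and satisfies $E\sum_i d'_ip_i=\sum_i d_ip_i$. A substitute has the same expected confusion matrix as $d$, and hence the same $E[U]$.

For a function $h$ of $(N_1,N_0)$, let $\mathrm{Lip}(h)$ be its largest change when one count changes by one.

**Theorem 3.1.** *Let $d$ be any rule for a group of size $n$.*

*(a) There is a substitute whose rejected individuals are always consecutive and under which $N_1$ has the same law as under $d$. If $s_0(s_1-s_0)\ge0$, it does not increase $E[h(s_1N_1+s_0N_0)]$ for any convex $h$. The same holds with the two decisions exchanged.*

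*(b) For every $m\ge2$ there is a substitute $d'$ with at most $m$ thresholds such that, for every function $h$ of $(N_1,N_0)$,*
$$|E_{d'}h-E_dh|\le Cm^{-3}\min\big\{\|h\|_\infty,\ \sqrt n\,\mathrm{Lip}(h)\big\}.$$

*Proof of (a).* Write $\Delta_b=t_b-1$. The generating function of the counts is
$$G(d)=E\big[t_1^{N_1}t_0^{N_0}\big]=\prod_i(1+p_i\Delta_{d_i}). \tag{2}$$
Let $i$ and $i''$ be the first and last rejected individuals, and suppose that some $i'$ between them is accepted. Reject $i'$, and instead accept a random $I\in\{i,i''\}$ chosen so that $E[p_I]=p_{i'}$. This is a substitution, and it shortens the span of the rejected individuals. After finitely many such steps they are consecutive.

Consider one step. Let $e_1$ and $e_3$ be the sum and product of the three probabilities, and let $\Pi$ be the product of their factors $1+p\Delta_0$. If the accepted individual has probability $z$, the three contribute to (2) the factor
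$$\Pi+(\Delta_1-\Delta_0)\big[z+z(e_1-z)\Delta_0+e_3\Delta_0^2\big].$$
The step therefore changes the generating function by
$$-\mathrm{Var}(p_I)\,\Delta_0(\Delta_1-\Delta_0)\,H,$$
where $H$ is the generating function of the other individuals. This vanishes at $t_0=1$, so the law of $N_1$ is unchanged.

Let $X$ be the others' contribution to $s_1N_1+s_0N_0$. The change in $E[h]$ is
$$-\mathrm{Var}(p_I)\,E\big[h(X+s_0+s_1)-h(X+2s_0)-h(X+s_1)+h(X+s_0)\big].$$
The bracket is a second difference of $h$ with steps $s_0$ and $s_1-s_0$. It is nonnegative when $h$ is convex and $s_0(s_1-s_0)\ge0$. ∎

Appendix A proves part (b). Its structure is as follows. We keep the last few thresholds of $d$, which guarantees some randomness in both counts. We divide the remaining individuals into blocks, and in each block replace $d$ by a simple fractional rule with the same first moments. Finally, we round all blocks jointly, so that only two of them contribute to the leading rounding error.

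We now pass to several groups.

**Definition 3.2.** A policy is *Pareto-optimal* if no policy has at least its $E[U]$ and at most its $FS$, with one inequality strict. The pairs $(E[U],FS)$ of these policies form the *realized Pareto frontier*.

**Theorem 3.3 (exact frontier).** *Fix the DS utility matrix and the conditioning.*

*(i) Suppose that $J=D$, or that $J=\emptyset$ and $s_0s_1\ge0$. Then for every cohort, DM utility matrix and convex $\varphi$, every point of the frontier is attained by a 2-threshold policy. If $J=D$ or $s_0s_1=0$, convexity is not needed.*

*(ii) Suppose that $J=\emptyset$ and $s_0s_1<0$, or that $J=Y$ and $v_{0j}\ne v_{1j}$. Then there is a convex $\varphi$ with the following property. For every $n$ divisible by 4, there is a group of size $n$ in which every policy minimizing $FS$ uses $n/2$ thresholds.*

In the only remaining case, $J=Y$ and $v_{0j}=v_{1j}$, decisions do not affect $V_a$.

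*Proof.* For (i), draw the rules of a Pareto-optimal policy and replace them, one group at a time, by independent substitutes from Theorem 3.1(a). This preserves $E[U]$. At each replacement, condition on the rules and outcomes of the other groups.

If $J=D$ or $s_0s_1=0$, then $V_a$ depends only on $k$ and one of the two counts. We use the substitute that preserves the law of that count.

Otherwise, (1) shows that the score is a convex function of $s_1N_1+s_0N_0$. If $|s_1|\ge|s_0|$, then $s_0(s_1-s_0)\ge0$, so $FS$ does not increase. If $|s_0|>|s_1|$, we exchange the decisions.

Part (ii) is proved in Appendix B. ∎

For $J=\emptyset$, the proof of (i) also gives the shape of the rules. The decision with the smaller absolute stake goes to the middle of the ranking, and the other decision goes to both ends.

**Theorem 3.4 (approximate frontier).** *For every cohort, policy and $m\ge2$, there is an $m$-threshold policy with the same $E[U]$ for which both of the following hold.*

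*(i) The expectation of every $[0,1]$-valued function of the groups' realized confusion matrices changes by at most $C|A|\,m^{-3}$.*

*(ii) If $J=\emptyset$ and $\varphi$ is $\Lambda$-Lipschitz in each coordinate, then $FS$ changes by at most $C|A|\,\Lambda\max(|s_0|,|s_1|)\,m^{-7/2}$.*

*Proof.* Groups with $n\le m$ need no change. Replace the other rules one group at a time, now using Theorem 3.1(b), and add the errors. This gives (i). For (ii), equation (1) gives $\mathrm{Lip}(h)\le\Lambda\max(|s_0|,|s_1|)/n$, and $n^{-1/2}<m^{-1/2}$. ∎

The replacement policy does not depend on the score. It therefore serves for any number of scores at once, including those behind equalized odds and sufficiency. Part (i) also covers discontinuous scores, such as the probability of failing an audit.

### 3.4 Construction of the Pareto frontier

Enumerate the $O(n^m)$ rules with at most $m$ thresholds in each group, and obtain the laws of their counts by expanding (2). Evaluate $(E[U],FS)$ for every combination and take the undominated boundary of the convex hull. Each point of this boundary mixes at most two deterministic combinations.

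Under Theorem 3.3(i), the choice $m=2$ gives the exact frontier. In all other cases, Theorem 3.4 bounds the error.

## 4 Illustrative example

We use the matrices $(u_{by})=(0,0;-0.5,1)$ and $(v_{by})=(0,0;-1,1)$ from [1, Section 4], with $J=\emptyset$ and $\varphi=|V_0-V_1|$. Group 0 has probabilities $(0,\frac12,1)$. Group 1 has three members with probability 0. The table shows five rules for group 0, with all of group 1 rejected.

| Rule | Thresholds | $E[U]$ | Gap of expected utilities | Realized score $FS$ |
|---|---|---|---|---|
| 000 | 0 | 0 | 0 | 0 |
| 001 | 1 | 1 | 1/3 | 1/3 |
| 011 | 1 | 1.25 | 1/3 | 1/3 |
| 111 | 0 | 0.75 | 0 | 1/3 |
| 101 | 2 | 0.5 | 0 | 0 |

Rule 111 is perfectly fair in expectation, yet its realized gap is $1/3$ with certainty. On realized utilities it is dominated by the utility-maximizing rule 011.

Whatever is decided in group 1, accepting the middle individual gives $FS\ge1/3$. Rejecting that individual makes $FS$ a multiple of $1/3$, and the last row is the only choice with $FS=0$ and $E[U]>0$.

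The frontier is therefore the segment from $(0.5,0)$ to $(1.25,1/3)$. One-threshold policies reach only the segment from $(0,0)$ to $(1.25,1/3)$. The number two in Theorem 3.3(i) cannot be lowered.

## 5 Comparative study: threshold policies against unrestricted policies

We now show that Theorem 3.4 cannot be improved. Take $J=\emptyset$ and $(v_{by})=(1,0;0,1)$, so that $V_a$ is the realized accuracy in group $a$. For two groups of size $n$, let $L=\lceil\sqrt n\,\rceil$ and consider
$$\varphi_{\rm gap}=|V_0-V_1|,\qquad \varphi_{\rm cap}=\min\Big\{1,\ \frac nL|V_0-V_1|\Big\}.$$
The first is the egalitarian score of [1]. The second lies in $[0,1]$ and measures the gap on the scale of its random fluctuations.

**Theorem 5.1.** *For every $m\ge1$ there is a cohort with two groups of size $n=O(m)$ in which every $m$-threshold policy exceeds the minimum possible $FS$ by at least $cm^{-7/2}$ under $\varphi_{\rm gap}$, and by at least $cm^{-3}$ under $\varphi_{\rm cap}$.*

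The proof is in Appendix C. The two groups have nearly identical, evenly spaced probabilities. Accepting every second individual equalizes their expected accuracies, while an arithmetic obstruction prevents any rule with few thresholds from doing so. A Fourier identity shows that neither randomization nor higher moments can make up for this mismatch.

## 6 Discussion and conclusions

Moving the expectation outside the fairness score changes the Pareto-optimal rules. For average utilities, the sign of $s_0s_1$ decides whether two thresholds always suffice or no fixed number does. In the worst case over two-group cohorts, precision $\varepsilon$ takes $\Theta(\varepsilon^{-1/3})$ thresholds for bounded scores and $\Theta(\varepsilon^{-2/7})$ for Lipschitz scores of average utilities.

These results add to the concern about within-group unfairness raised in [1]. A DM who is judged on realized equality may gain by accepting both ends of a ranking and rejecting its middle, because the outcomes at the ends are more predictable.

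Our results have limitations. They assume independent outcomes and known probabilities, and we have not optimized the constants. The lower bounds use finely tuned cohorts, so typical cohorts may need fewer thresholds. Theorem 3.3(ii) exhibits one convex score for each matrix, and Theorem 5.1 treats the absolute gap only for accuracy. The exact exponent for other individual scores, such as the gap in true positive rates, remains open.

## A Proof of Theorem 3.1(b)

We first assume that all $p_i\le1/4$. For each integer $M\ge1$, we construct a substitute with at most $15M$ thresholds that satisfies the claimed bound with $M$ in place of $m$. Step 6 removes the assumption.

**Step 1: Generating functions of fractional rules.** We work with power series in $(t_1,t_0)$, normed by the sum of the absolute values of their coefficients. This norm is submultiplicative, and $\|\Delta_b\|=2$. Write $F=O_r(\eta)$ if
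$$F=\sum_{l=0}^r\Delta_1^l\Delta_0^{r-l}F_l\qquad\text{with }\|F_l\|\le C\eta.$$
Then $O_r(\eta)\,O_{r'}(\eta')=O_{r+r'}(\eta\eta')$, and an $O_{r+1}(\eta)$ term is also $O_r(\eta)$.

For $p\le1/4$ we have $\|p\Delta_b\|\le1/2$, so we may define
$$\ell(p)=\log(1+p\Delta_1)-\log(1+p\Delta_0).$$
For $1\le r\le4$, uniformly in $p$,
$$\ell^{(r)}(p)=(-1)^{r-1}(r-1)!\left[\frac{\Delta_1^r}{(1+p\Delta_1)^r}-\frac{\Delta_0^r}{(1+p\Delta_0)^r}\right]=O_r(1).$$
We extend (2) to fractional rules $x\in[0,1]^n$ by
$$G(x)=\prod_i(1+p_i\Delta_0)\cdot\exp\Big(\sum_ix_i\ell(p_i)\Big).$$
Its coefficients may be negative.

**Step 2: A smoothing bound.** Put $\mu_1=\sum_i d_ip_i$, $\mu_0=\sum_i(1-d_i)p_i$ and $\sigma^2=1+\min(\mu_0,\mu_1)$. We claim that if $x\in[0,1]^n$ and $\sum_i x_ip_i=\mu_1$, then
$$G(x)\,O_r(\eta)=O_0(\eta\sigma^{-r})\qquad(0\le r\le6). \tag{3}$$

Let $P(t)$ be the generating function of a sum of independent Bernoulli variables with probabilities at most $1/4$ and total mean $\mu$. On $[-\pi,\pi]$ we have $|P(e^{\mathrm i\theta})|\le e^{-c\mu\theta^2}$. By Fourier inversion, every coefficient of $P$ is at most $C(1+\mu)^{-1/2}$. The coefficients are unimodal, so $\|(t-1)P\|$ is twice the largest one.

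Split the variables greedily into six sets, each with mean at least $\mu/6-1/4$. Applying the last bound to $r$ of these sets gives
$$\|(t-1)^rP\|\le C(1+\mu)^{-r/2}\qquad(0\le r\le6). \tag{4}$$

Now let $\bar x\in\{0,1\}^n$ be the rule whose partial sums are the integer parts of the partial sums of $x$. All partial sums of $x-\bar x$ lie in $[0,1)$. Since the $p_i$ are sorted, summation by parts gives
$$\Big\|\sum_i(x_i-\bar x_i)\ell(p_i)\Big\|\le C,\qquad \Big|\sum_i(x_i-\bar x_i)p_i\Big|\le\tfrac12.$$
Hence $G(x)=G(\bar x)\,O_0(1)$. Moreover, $G(\bar x)=P_1(t_1)P_0(t_0)$, where each factor is as in (4) with $1+\mu\ge\sigma^2/2$. This proves (3).

**Step 3: Blocks.** If $d$ has at most $2M$ thresholds, we keep it. Otherwise, take the shortest final segment of the ranking that contains $2M$ thresholds. Decisions in this segment will not change.

Let $q$ be its smallest probability. The segment contains at least $M$ accepted and $M$ rejected individuals, so $\sigma^2\ge Mq$.

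Divide $[0,q]$ into $M$ intervals of length $w=q/M$. This divides the remaining individuals into at most $M$ consecutive blocks. If $q=0$, we use one block. From $\sigma^2\ge\max(1,Mq)$ we obtain
$$w/\sigma\le M^{-3/2},\qquad q^3/\sigma^3\le M^{-3/2}. \tag{5}$$

**Step 4: Matching moments.** In each block, choose $x_i\in[0,1]$ to maximize $\sum x_ip_i^4$ subject to
$$\sum x_ip_i^r=\sum d_ip_i^r\qquad(r=0,1,2,3).$$
Set $x=d$ on the final segment.

By linear programming duality, each block has a monic quartic $Q$ such that $x_i=1$ where $Q(p_i)>0$ and $x_i=0$ where $Q(p_i)<0$. Among individuals tied at a root of $Q$, rearrange $x$ into the form $(1,\dots,1,\xi,0,\dots,0)$ with the same sum. Each block now has at most four fractional entries.

However these entries are rounded, the block has at most 13 constant runs: five away from the roots and two at each root. Every rounding of $x$ therefore has at most $15M$ thresholds in total.

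Expand $\ell$ to third order about the left endpoint $b$ of each block's interval. The polynomial terms cancel in $Z_1=\sum_i(x_i-d_i)\ell(p_i)$. The remainders are $O_4((p_i-b)^4)$, and $(p_i-b)^4\le w^3p_i$. Since $\sum_i(x_i-d_i)p_i=0$,
$$\sum_i|x_i-d_i|p_i=2\sum_{d_i=0}x_ip_i=2\sum_{d_i=1}(1-x_i)p_i\le2\sigma^2.$$
Thus $Z_1=O_4(w^3\sigma^2)$, and
$$G(x)-G(d)=\int_0^1G\big(d+\tau(x-d)\big)\,Z_1\,d\tau. \tag{6}$$
Bound (3) applies at every point of this path.

**Step 5: Joint rounding.** Consider the polytope of vectors $z\in[0,1]^n$ that

- agree with $x$ wherever $x_i\in\{0,1\}$,
- have the same sum as $x$ on each block, and
- satisfy $\sum_i z_ip_i^r=\sum_i x_ip_i^r$ for $r=1,2$.

Suppose that a vertex has fractional entries in $\nu$ blocks. It has at most $\nu+2$ fractional entries, since otherwise they could be perturbed in two opposite directions within the polytope. It has at least $2\nu$, because the block sums are integers. So $\nu\le2$, and there are at most four fractional entries in all.

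Write $x$ as the mean of a random vertex. Then round the vertex at random, preserving its mean and its block sums. This is possible because a vector in a unit cube with integer sum is a convex combination of binary vectors with that sum.

We obtain a random rule $d'$ with $E[d']=x$ and the same block sums as $d$. It is therefore a substitute for $d$. Only the final rounding changes the two moments, so
$$\Big|\sum_i(d'_i-x_i)p_i^r\Big|\le4w\qquad(r=1,2). \tag{7}$$

Write $\ell(p)=p\,\ell'(0)+\frac12p^2\ell''(0)+R(p)$, so that $R'(p)=O_3(q^2)$ on $[0,q]$. In each block, $d'-x$ has at most four nonzero entries, and they sum to zero. Hence
$$\sum_i(d'_i-x_i)R(p_i)=O_3(Mq^2w)=O_3(q^3).$$
Together with (7), this gives
$$Z:=\sum_i(d'_i-x_i)\ell(p_i)=O_1(w)+O_3(q^3).$$
Since $E[Z]=0$ and $\|Z\|\le C$,
$$E[G(d')]-G(x)=G(x)\,E[e^Z-1-Z]=G(x)\big[O_2(w^2)+O_4(wq^3)+O_6(q^6)\big]. \tag{8}$$

By (5) and $w\le1/M$, each term $O_r(\eta)$ in (6) and (8) has $\eta\sigma^{-r}\le M^{-3}$. We apply (3) in two ways: directly, and after setting one factor $\Delta_b$ aside. This shows that
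$$E[G(d')]-G(d)\quad\text{is both }O_0(M^{-3})\text{ and }O_1(\sigma M^{-3}).$$

Extend $h$ to all pairs of nonnegative integers by truncating each count at its maximum. This preserves $\|h\|_\infty$ and $\mathrm{Lip}(h)$. Summing $h$ against the coefficients of a series $F$ gives at most $\|h\|_\infty\|F\|$ in absolute value. Summing it against those of $\Delta_bF$ gives at most $\mathrm{Lip}(h)\|F\|$. As $\sigma\le\sqrt{n+1}$, both bounds follow.

**Step 6: General probabilities.** Divide $[0,1]$ into six intervals of length $1/6$. Treat the corresponding parts of the group independently and one at a time, conditioning on the other parts. The errors add, and the result has at most $90M+5$ thresholds.

For the upper three intervals, exchange the two outcomes. It remains to treat $p_i\in[b,b+1/6]$ with $b\le1/3$. Put $p'_i=(p_i-b)/(1-b)\le1/4$, and represent $Y_i$ as the maximum of independent $\mathrm{Bernoulli}(p'_i)$ and $\mathrm{Bernoulli}(b)$ variables.

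Let $n$ and $k$ now refer to this part, and let $(N_1',N_0')$ be its counts under the probabilities $p'_i$. Given these counts,
$$(N_1,N_0)=\big(N'_1+\mathrm{Bin}(k-N'_1,b),\ N'_0+\mathrm{Bin}(n-k-N'_0,b)\big),$$
with independent binomial variables. This random map depends on the rule only through $k$.

Raising one input of the map by one changes the corresponding output by at most one, under the natural coupling. Averaging $h$ over the map therefore increases neither $\|h\|_\infty$ nor $\mathrm{Lip}(h)$. A substitute for the probabilities $p'_i$ is also one for the $p_i$, so Steps 1–5 apply.

For $m\ge95$, take $M=\lfloor(m-5)/90\rfloor$. For $2\le m<95$, use the substitute from part (a). It preserves the laws of $N_1$ and of $N_0+N_1$, each of which has standard deviation at most $\sqrt n/2$. Both bounds then hold after enlarging $C$. ∎

## B Proof of Theorem 3.3(ii)

**Weights with a unique balanced split.** Let $n=2r$ be divisible by 4, and let $S^*=\{i\le n:i\equiv0,1 \pmod 4\}$. This set has $r$ elements and half the total index sum. Both it and its complement have $n/2$ thresholds.

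Put $z_i=ni+\omega_i$, where $\omega_1=-(r-1)$, $\omega_i=1$ on the rest of $S^*$, and $\omega_i=0$ elsewhere. The $z_i$ are positive and increasing. Write $z(S)=\sum_{i\in S}z_i$ and $W=\sum_i z_i$. Then $z(S^*)=W/2$, which is a multiple of $n$.

Suppose that $|S|=r$ and $z(S)=W/2$. Then $\sum_{i\in S}\omega_i$ is a multiple of $n$ with absolute value below $n$, so it vanishes. The same holds for the complement of $S$. Whichever of the two contains 1 must contain all of $S^*$. Hence $S$ is $S^*$ or its complement.

**A score that detects this split.** Designate one outcome as *rare*, and let individual $i$ have it with probability $\eta z_i$. Let $K_1$ and $K_0$ count the rare outcomes among accepted and rejected individuals. Suppose that $n\varphi=\Psi(k,K_1,K_0)$, where for some $\gamma>0$,
$$\begin{gathered}\Psi(r,0,0)=0<\Psi(k,0,0)\quad(k\ne r),\qquad \Psi(r,1,0)=\Psi(r,0,1),\\ \Psi(r,2,0)=\Psi(r,0,2)=\Psi(r,1,1)+\gamma.\end{gathered} \tag{9}$$

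As $\eta\to0$, rules with $k\neq r$ have expected score bounded away from zero. The law of $K_0+K_1$ does not depend on the rule. So a rule accepting a set $S$ of size $r$ has
$$E[\Psi]=B(\eta)-\gamma\eta^2z(S)\big(W-z(S)\big)+O(\eta^3),$$
where $B(\eta)\to0$ is independent of $S$, and $n$ is held fixed. For small $\eta$, every minimizer has $|S|=r$ and $z(S)=W/2$. Every policy minimizing $FS$ is therefore supported on $S^*$ and its complement. It remains to verify (9).

**The case $J=\emptyset$.** Since $s_0\ne s_1$, some outcome $y$ has $v_{1y}\ne v_{0y}$. Let $1-y$ be rare. The numbers $s'_b=v_{b,1-y}-v_{by}$ have opposite signs. Take
$$\varphi=g\Big(V_a-\frac{v_{0y}+v_{1y}}2\Big),\qquad g(x)=\max\{x/s'_0,\ x/s'_1\}.$$
Then $\Psi=g\big((v_{1y}-v_{0y})(k-r)+s'_1K_1+s'_0K_0\big)$. The function $g$ is convex, positively homogeneous, and positive away from zero. Also $g(s'_0)=g(s'_1)=1$ and $g(s'_0+s'_1)<1$. This gives (9).

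**The case $J=Y$.** Let $1-j$ be rare, and take $\varphi=|V_a-(v_{0j}+v_{1j})/2|$. Whenever $K_0+K_1<n$,
$$\varphi=|v_{1j}-v_{0j}|\,\frac{|2(k-r)+K_0-K_1|}{2(n-K_0-K_1)},$$
which also gives (9). ∎

## C Proof of Theorem 5.1

**The cohort.** Let $n$ be the smallest even integer at least $\max(2m+2,n_0)$, where $n_0$ is a large absolute constant. Give individual $i$ the probability $(1+x_i)/2$ in group 0 and $(1+x'_i)/2$ in group 1, where
$$x_i=\frac{i+\omega_i}{2n},\qquad x'_i=\frac i{2n},\qquad \omega_i=\frac{(-1)^i}{2n}+\frac12\mathbf 1\{i=1\}.$$
Both sequences are increasing and lie in $(0,3/4]$, and $\sum_i|x_i-x'_i|\le1/(2n)$.

Encode the decisions in the two groups by signs $e_i=2d_i-1$ and $e'_i$. Put $\delta=\sum_i e_ix_i-\sum_i e'_ix'_i$. Then
$$2n\delta=\sum_i(e_i-e'_i)\,i+\frac{e_1}2+\frac1{2n}\sum_i(-1)^ie_i.$$
The *alternating rule* $e_i=e'_i=(-1)^i$ has $\delta=0$.

If group 0 uses at most $m$ thresholds, each constant run contributes at most one in absolute value to the last sum. The last term is then at most $(m+1)/(2n)\le1/4$ in absolute value. The first term is an integer and the second is $\pm1/2$, so
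$$|\delta|\ge\frac1{8n}. \tag{10}$$

**A Fourier identity.** Let $z=n(V_0-V_1)$, which is an integer. By the Fejér kernel identities, both $f(z)=|z|$ and $f(z)=\min(|z|,L)$ have the form
$$f(z)=\int_0^{\pi/2}K(\theta)(1-\cos2\theta z)\,d\theta,$$
with $K=1/(\pi\sin^2\theta)$ and $K=2\sin^2(L\theta)/(\pi\sin^2\theta)$, respectively. In both cases $0\le K\le C\theta^{-2}$, and $K\ge cn$ for $\theta\le1/(2\sqrt n)$.

We have $2z=\sum_i e_i(2Y_i-1)-\sum_i e'_i(2Y'_i-1)$, where the $Y'_i$ are the outcomes in group 1. The variable $e_i(2Y_i-1)$ has characteristic function $\cos\theta+\mathrm i\,e_ix_i\sin\theta$, whose modulus does not depend on the decision. Hence $E[\cos2\theta z]=\rho(\theta)\cos\psi(\theta)$, where the product $\rho$ of the $2n$ moduli is the same for all rules, and
$$\psi(\theta)=\sum_ie_i\arctan(x_i\tan\theta)-\sum_ie'_i\arctan(x'_i\tan\theta).$$
The moduli satisfy $1-n\theta^2\le\cos^{2n}\theta\le\rho(\theta)\le e^{-cn\theta^2}$.

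Up to a constant that is the same for all rules, $E[f(z)]$ therefore equals
$$\mathcal I=\int_0^{\pi/2}2K(\theta)\rho(\theta)S(\theta)^2\,d\theta,\qquad S(\theta)=\big|\sin(\psi(\theta)/2)\big|.$$

**The alternating rule.** For $\theta\le\pi/4$, we have $\partial_x\arctan(x\tan\theta)=\theta+O(\theta^3)$ uniformly in $x\in[0,1]$. Since $\delta=0$ and $\sum_i|x_i-x'_i|\le1/(2n)$, it follows that $|\psi(\theta)|\le C\theta^3/n$. Thus
$$\mathcal I\le Cn^{-2}\int_0^\infty\theta^4e^{-cn\theta^2}d\theta+Ce^{-cn}\le Cn^{-9/2}. \tag{11}$$

**Rules with at most $m$ thresholds.** The function $\psi$ is odd. Taylor expansion on $[0,\pi/4]$ gives $\psi(\theta)=\delta\theta+\kappa\theta^3+O(n\theta^5)$ for some $\kappa$, with an absolute implied constant. Using two frequencies eliminates $\kappa$:
$$8\psi(\theta)-\psi(2\theta)=6\delta\theta+O(n\theta^5).$$
Since $|\sin|$ is subadditive,
$$|\sin3\delta\theta|\le8S(\theta)+S(2\theta)+Cn\theta^5.$$

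Square this inequality and integrate over $[0,\theta_0]$, where $\theta_0=\eta/\sqrt n$ and $\eta\le1/4$. By (10), the left side gives at least
$$c\,\theta_0\min(1,\delta^2\theta_0^2)\ge c\,\theta_0\eta^2n^{-3}.$$
The remainder contributes at most $C\theta_0\eta^{10}n^{-3}$. Choosing $\eta$ to be a small absolute constant yields
$$\int_0^{2\theta_0}S(\theta)^2\,d\theta\ge cn^{-7/2}.$$
On this interval $K\rho\ge cn$, so
$$\mathcal I\ge cn^{-5/2}. \tag{12}$$

**Conclusion.** For $n\ge n_0$, bounds (11) and (12) show that every rule with at most $m$ thresholds exceeds the alternating rule in $E[f(z)]$ by at least $cn^{-5/2}$. By averaging, so does every $m$-threshold policy.

Finally, $\varphi_{\rm gap}=|z|/n$ and $\varphi_{\rm cap}=\min(|z|,L)/L$. The two excesses are therefore at least $cn^{-7/2}$ and $cn^{-3}$. Since $n=O(m)$, the theorem follows. ∎
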